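# Minimax detection of phase-modulated signals with applications to laser vibrometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vibrating point target lit by a laser returns a signal of constant modulus whose phase is proportional to the displacement of the target. We determine how much energy is needed to detect such a signal in Gaussian white noise of known level, when the phase is only known to lie in a Sobolev ball of smoothness $s\ge1$ and large radius $R$. Up to constants, this energy is $R^{1/2}$ if $s<2$, $(R/\log R)^{1/2}$ if $s=2$, and $R^{1/s}$ if $s>2$. The critical rate is attained by an explicit polynomial of degree of order $\log R$ in the spectrogram. The matching lower bound uses a target whose acceleration is log-correlated. For $s\ge2$, a single test attains these rates without knowing the smoothness, the radius or the period, provided that the number of observed cycles is at most polynomial in $R$. For $s>2$, every test based on the periodogram at the Fourier frequencies misses the optimal rate by a power of $R$.

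*AMS Classification:* Primary 62G10; Secondary 62C20, 60G15.
*Key words and phrases:* Chirp detection, phase modulation, minimax separation rates, adaptive test, log-correlated field.

## 1 Introduction

Suppose that one observes
$$dY(t)=f(t)\,dt+dW(t),\qquad t\in[0,1], \tag{1}$$
where $W$ is a complex Gaussian white noise. This means that $Y(g)=\langle f,g\rangle+W(g)$ is available for each $g\in\mathbb L_2([0,1])$, and that $W$ maps orthonormal families to independent circular Gaussian variables with $\mathbb E|W(g)|^2=1$. The hypothesis $(H_0)$: "$f=0$" is to be tested against the presence of a phase-modulated signal
$$f(t)=\sqrt E\,\exp\big(i\,x(Ft)\big). \tag{2}$$
Here $E=\|f\|^2$ is the energy, $x$ is an unknown real function with period 1, and $F\ge1/2$ is the number of observed cycles.

This is the signal that a laser vibrometer receives from a vibrating reflector. The phase $x$ is the displacement measured on the scale of the wavelength. It is therefore smooth but very large, and $f$ has a great number of harmonics. Fromont and Lévy-Leduc (2006) developed their tests for periodic signals with this application in mind, since the smallest detectable energy governs the power that the laser must emit. Their theory places the smoothness assumption on $f$. We place it on the vibration, and ask for the smallest energy that any test can detect.

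Write $\hat x_p$ for the Fourier coefficients of $x$. For real $s\ge1$ and $R>0$, let
$$\mathcal X(s,R)=\Big\{x \text{ real, with period }1,\ \sum_{p\in\mathbb Z}|2\pi p|^{2s}|\hat x_p|^2\le R^2\Big\},$$
and let $\mathcal V_F(s,R)$ be the set of signals (2) with $x\in\mathcal X(s,R)$ and $E>0$. When $F=1/2$, only half a cycle is seen, so nonperiodic phases are covered too. As in Baraud (2002), the uniform separation rate of a test $\Phi$ over a class $\mathcal V$ and the minimax separation rate are
$$\rho(\Phi,\mathcal V,\delta)=\inf\Big\{\rho>0,\ \sup_{f\in\mathcal V,\ \|f\|\ge\rho}\mathbb P_f(\Phi=0)\le\delta\Big\},\qquad \tilde\rho(\mathcal V,\alpha,\delta)=\inf_\Phi\rho(\Phi,\mathcal V,\delta).$$
The last infimum is over all tests of level $\alpha$, possibly randomized.

Our first purpose is to prove that, for large $R$ and uniformly in $F\ge1/2$, the quantity $\tilde\rho^2(\mathcal V_F(s,R),\alpha,\delta)$ has the exact order
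$$\psi_s(R)=\begin{cases}R^{1/2}&\text{if }1\le s<2,\\ (R/\log R)^{1/2}&\text{if }s=2,\\ R^{1/s}&\text{if }s>2.\end{cases} \tag{3}$$
Below $s=2$, nothing improves in order on measuring the energy in the Doppler band. Above $s=2$, detecting the signal costs as much as reconstructing it. The case $s=2$ is that of a bound on the mean square acceleration, and there one can do better than both.

Minimax rates of testing over smoothness classes go back to Ingster (1993). Sums of pure oscillations are studied by Juditsky and Nemirovski (2015) and by Cai, Eldar and Li (2016). Signals with a large smooth phase are known as chirps. Chassande-Mottin and Pai (2006) and Candès, Charlton and Helgason (2008) detect them by chaining local templates, and Candès (2002) and Helgason (2008) study their estimation. To our knowledge, no minimax separation rate has been obtained for these classes.

The closest theoretical work is that of Arias-Castro, Candès, Helgason and Zeitouni (2008). They idealize chirp detection as the search for a lattice path of length $m$, with known origin, along which the mean is raised. They locate the threshold between $(\log m)^{-1}(\log\log m)^{-1/2}$ and $(\log m)^{-1/2}$. Their lower bound uses the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). We adapt this idea to model (2) when $s\ne2$. At $s=2$ it loses a power of $\log R$. We then replace it by a determinant estimate in the spirit of local nondeterminism (Berman, 1973), in which the increments are examined in order of length instead of time. For the upper bound at $s=2$, the frequency path has no known origin, and we use a multilinear statistic of growing degree. Such statistics were introduced as changes of measure for disordered systems by Giacomin, Lacoin and Toninelli (2011) and Berger and Lacoin (2017).

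Our second purpose is adaptation. Over classical smoothness classes, an unknown smoothness costs an iterated logarithm (Spokoiny, 1996), and the bound of Fromont and Lévy-Leduc for an unknown period loses a power of the logarithm of the sample size. We show that neither loss occurs here when $s\ge2$ and $F$ is at most polynomial in $R$.

The rate (3) is established in Section 2 and the adaptive test is given in Section 3. Section 4 returns to vibrometry, and Section 5 contains the proofs. Throughout, the amplitude is constant and the noise level is known. Targets made of several reflectors are not treated.

## 2 Minimax separation rates over Sobolev balls of phases

In this section $s$, $R$ and $F$ are known. We fix $\alpha,\delta\in]0,1[$ with $\alpha+\delta<1$.

### 2.1 Lower bound

**Theorem 1.** *Let $s\ge1$. There exist positive constants $c$ and $R_0$, depending on $(s,\alpha,\delta)$, such that for all $R\ge R_0$ and $F\ge1/2$,*
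$$\tilde\rho^2(\mathcal V_F(s,R),\alpha,\delta)\ge c\,\psi_s(R).$$
*If $s\ge2$, then $c$ can be chosen to depend on $s$ only.*

*Comments:* The usual prior, made of independent bumps at one scale, only gives $R^{1/(2s)}$. Our priors make the instantaneous frequency $x'$ hard to predict at all scales at once.

### 2.2 Upper bound

We first fold the data. For $F\ge1$, let $Y^F(g)=Y(U_Fg)$, where $U_F$ is the isometry
$$U_Fg(t)=\sqrt{F/\lfloor F\rfloor}\;g(Ft\bmod1)\,\mathbb 1_{\{t<\lfloor F\rfloor/F\}}.$$
For $F<1$, let $Y^F=Y$. Under (2), $Y^F$ follows model (1) with a signal of constant modulus, of energy at least $E/2$, and of phase $\varphi(t)=x((F\wedge1)t)$. If $x\in\mathcal X(s,R)$, then
$$\|\varphi'\|\le R,\qquad\text{and, if } s\ge2,\qquad \|\varphi'\|_\infty\vee\|\varphi''\|_1\le\|x''\|_1\le R. \tag{4}$$

We use three tests, of which the first two are classical. With $e_p(t)=e^{2i\pi pt}$, the *energy test* rejects $(H_0)$ when
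$$\sum_{|p|\le R}\big(|Y^F(e_p)|^2-1\big)>\sqrt{(2R+1)/\alpha}.$$

For positive integers $N$ and $S$, consider the real trigonometric polynomials $z$ of degree at most $N$ such that $\hat z_0=0$ and $\sum_p(|p|/N)^{2S}|\hat z_p|^2\le1/64$. Let $\mathcal N(N,S)$ be a $1/8$-net of this ellipsoid in $\mathbb L_2$, of minimal cardinality. The *template test* with parameters $(N,S,F)$ rejects $(H_0)$ when
$$\max_{z\in\mathcal N(N,S)}\big|Y\big(e^{iz(F\cdot)}\big)\big|^2>\log\big(|\mathcal N(N,S)|/\alpha\big).$$

**Proposition 1.** *Both tests have level $\alpha$. Let $s\ge1$, $R\ge2$, $F\ge1/2$ and $f\in\mathcal V_F(s,R)$.*

*(i) The energy test has power at least $1-\delta$ if $E\ge C(\alpha,\delta)\sqrt R$.*

*(ii) If $N\ge(8R)^{1/s}$ and $S\ge s$, the template test has power at least $1-\delta$ as soon as $E\ge3(2S+3)N+3\log(1/(\alpha\delta))$.*

At $s=2$ both bounds are of order $\sqrt R$. To do better, take an even integer $N\ge8$. For $a=(l,y)$ in $\{0,\dots,N-1\}\times\{-2N,\dots,2N\}$, define the centred spectrogram
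$$X_a=|Y(e_{l,y})|^2-1,\qquad e_{l,y}(t)=\sqrt N\,e^{2i\pi yNt}\,\mathbb 1_{[l/N,(l+1)/N[}(t).$$
Set $D=\lfloor\sqrt N\rfloor$, $H=\sum_{d=1}^D1/d$, $k=\lceil(\log N)/20\rceil$ and
$$K\big((l,y),(l',y')\big)=\frac{\mathbb 1_{\{1\le l'-l\le D\}}}{l'-l+|y'-y|}.$$
The *chain test* with parameter $N$ rejects $(H_0)$ when
$$T=\sum_{a_0,\dots,a_k}X_{a_0}\prod_{r=1}^kK(a_{r-1},a_r)X_{a_r}\ >\ N\sqrt{5(3H)^k/\alpha}. \tag{5}$$

**Theorem 2.** *The chain test has level $\alpha$. For every $b\ge1$, there exist $C(b)$ and $N_0(b,\delta)$ such that the following holds for all even $N\ge N_0$ and all $\alpha\in[N^{-b},1[$. The test has power at least $1-\delta$ against every $f=\sqrt E e^{i\varphi}$ such that $\varphi'$ is absolutely continuous and*
$$\|\varphi'\|_\infty\le N^2,\qquad\|\varphi''\|_1\le N^2,\qquad E\ge C(b)\frac N{\sqrt{\log N}}.$$

When $s=2$, we apply this test to $Y^F$, with $N$ the smallest even integer above $\sqrt R$. Together with (4), Theorem 1 and Proposition 1, this gives the main result.

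**Corollary 1.** *Let $s\ge1$. There exist positive constants $c$, $C$ and $R_0$, depending on $(s,\alpha,\delta)$, such that for all $R\ge R_0$ and $F\ge1/2$,*
$$c\,\psi_s(R)\le\tilde\rho^2(\mathcal V_F(s,R),\alpha,\delta)\le C\,\psi_s(R).$$
*If $s\ge2$, then $c$ and $C$ can be chosen to depend on $s$ only.*

*Comments:*

1. Given the spectrogram, $T$ is computed by $k$ two-dimensional convolutions, hence in $O(R\log^2R)$ operations by fast Fourier transform. The constants in our proof are very large, so Theorem 2 should be read as an asymptotic statement.

2. The chain test only needs a bound on the total variation of the instantaneous frequency. The rate at $s=2$ is therefore the same under the constraint $\|x''\|_p\le R$, for any $p\in[1,2]$. Our lower bound at $s=2$ does not cover the constraint $\|x''\|_\infty\le R$.

## 3 Adaptive testing procedure with unknown period

For an integer $Q\ge2$, let $\mathcal F(Q)=\{1/2+j/Q,\ j=0,1,\dots\}\cap[1/2,Q]$. This grid has at most $Q^2$ points. For every $N\in\{8,16,32,\dots\}$, every integer $S\ge1$ and every $F'\in\mathcal F(N^S)$, we run two tests at level $\alpha2^{-S}N^{-2S-1}$:

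- the template test with parameters $(N,S,F')$;
- the chain test with parameter $N$, applied to $Y^{F'}$.

Let $\Phi^*_\alpha$ reject $(H_0)$ when at least one of these tests does. The levels add up to less than $\alpha$, and $\Phi_\alpha^*$ depends on $\alpha$ only.

**Theorem 3.** *For all $s\ge2$ and $b\ge1$, there exist $C(s,b)$ and $R_0(s,b,\alpha,\delta)$ such that for $R\ge R_0$,*
$$\rho^2\Big(\Phi_\alpha^*,\bigcup_{1/2\le F\le R^b}\mathcal V_F(s,R),\delta\Big)\le C(s,b)\,\psi_s(R).$$

*Comments:* By Theorem 1, knowing $s$, $R$ and $F$ could only improve the constant. Adaptation is free because both tests can afford a polynomially small level at the price of a constant factor in the energy. We make no claim about adaptation when $s<2$.

## 4 Applications to laser vibrometry

In Section 5 of Fromont and Lévy-Leduc (2006), the data are sampled. For one reflector with an arbitrary vibration waveform, their model becomes
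$$Y_j=a_1\exp\big(i\,x(Fj/n)\big)+\sigma(\varepsilon_{1,j}+i\varepsilon_{2,j}),\qquad j=1,\dots,n, \tag{6}$$
with independent standard Gaussian errors. The energy is now $E=na_1^2/(2\sigma^2)$, and their signal to noise ratio $msnr$ is $E$ expressed in decibels.

**Corollary 2.** *In model (6) with $\sigma$ known, fix $s\ge1$ and $b\ge1$. Let $R\to\infty$ with $1/2\le F\le R^b$ and $n/(FR^{5/4})\to\infty$. Then the smallest energy from which a level $\alpha$ test has power $1-\delta$ against all $x\in\mathcal X(s,R)$ is of order $\psi_s(R)$. For $s\ge2$, this order is attained by a randomized test that does not use $s$, $R$ or $F$.*

The statistics that Fromont and Lévy-Leduc implement are functions of the periodogram at the Fourier frequencies. The next result shows what this restriction costs in model (1), even for a known sinusoidal vibration.

**Proposition 2.** *Let $f(t)=\sqrt E\exp(i\beta\cos(2\pi Ft))$, with $F$ a positive integer and $\beta\ge2$. Every level $\alpha$ test that depends only on $(|Y(e_p)|^2)_{p\in\mathbb Z}$ has power against $f$ at most*
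$$\alpha+\tfrac12\Big(\exp\big(CE^2\beta^{-1}\log\beta\big)-1\Big)^{1/2},$$
*where $C$ is an absolute constant.*

This signal belongs to $\mathcal V_F(s,(2\pi)^s\beta)$. Such tests therefore need an energy of order at least $(R/\log R)^{1/2}$ for every $s$, whereas $R^{1/s}$ suffices when $s>2$.

Detection is meant to precede the identification of the target, so it is useful to compare (3) with the cost of reconstructing the signal. The latter follows from standard arguments.

**Proposition 3.** *Let $s\ge1$, $F=1$ and $R\to\infty$, and consider estimators $\hat g$ with $\|\hat g\|=1$.*

*(i) Some estimator satisfies $|\langle f,\hat g\rangle|\ge\|f\|/2$ with probability tending to 1, uniformly over the $f\in\mathcal V_1(s,R)$ with $E\ge C(s)R^{1/s}$.*

*(ii) If $E=o(R^{1/s})$, then for every estimator and every $\gamma>0$, the infimum of $\mathbb P_f(|\langle f,\hat g\rangle|\ge\gamma\|f\|)$ over the $f\in\mathcal V_1(s,R)$ of energy $E$ tends to 0.*

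*Comments:* Among $s\ge1$, detection thus needs an energy of smaller order than reconstruction exactly when $s\le2$.

## 5 Proofs

The constants $C$ and $C_s$ may change from line to line. The first is absolute and the second depends on $s$ only.

### 5.1 Proof of Theorem 1

If $f$ and $\tilde f$ are drawn independently from a prior, the $\chi^2$ divergence between the resulting mixture and $\mathbb P_0$ is
$$\chi^2=\mathbb E\exp\big(2\operatorname{Re}\langle f,\tilde f\rangle\big)-1.$$
Every level $\alpha$ test then has average power at most $\alpha+\frac12\sqrt{\chi^2}$.

It is enough to treat $F=1$. Indeed, observing the process on the longer interval $[0,\lceil F\rceil/F]$ can only help. On that interval, $\langle f,\tilde f\rangle$ has the same value as for $F=1$ with $E$ multiplied by $\lceil F\rceil/F\le2$.

Let $N=2^{J+2}$ and $\epsilon=E/N$. In this subsection, functions are written in the variable $v=Nt$, so they have period $N$. The *cells* are the intervals $I_l=[l,l+1]$. The set $\mathcal T=\{0,2,4,\dots,N/2-2\}$ has $2^J$ elements, and its translates $\mathcal T_1,\dots,\mathcal T_4$ by $0$, $1$, $N/2$ and $N/2+1$ partition $\{0,\dots,N-1\}$. Fix a real $\mathcal C^\infty$ function $\eta_0$, equal to 1 on $[0,1]$ and supported in $]-1/2,3/2[$.

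Given a random real function $u$ with period $N$, let $u_1,\dots,u_4$ be independent copies of $u$, translated by $0$, $1$, $N/2$ and $N/2+1$. Our prior is the law of $\sqrt Ee^{ix}$, where
$$x(v)=\sum_{q=1}^4u_q(v)+\sum_{l\in\mathbb Z}\theta_{l\bmod N}\,\eta_0(v-l). \tag{7}$$
The $\theta_l$ are uniform on $[0,2\pi]$, independent of each other and of the $u_q$. For $k\ge1$, put
$$\Sigma_k=\sum_{l_1<\dots<l_k\text{ in }\mathcal T}\ \sup_z\ \mathbb E\prod_{r=1}^k\Big|\int_{I_{l_r}}e^{i(u+z)}\Big|^2,$$
where $z$ ranges over deterministic real measurable functions.

**Lemma 1.** *Assume that $\Sigma_k\le AB^{k-1}$ for all $k\ge1$, with $B\ge1$. If $64B\epsilon^2\le1$, then $\chi^2\le64A\epsilon^2$.*

*Proof:* Let $Z_l=\int_{I_l}e^{i(x-\tilde x)}$, so that $|Z_l|\le1$. By Hölder's inequality,
$$1+\chi^2=\mathbb E\exp\Big(2\epsilon\operatorname{Re}\sum_lZ_l\Big)\le\max_q\ \mathbb E\exp\Big(8\epsilon\operatorname{Re}\sum_{l\in\mathcal T_q}Z_l\Big).$$
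For $l\in\mathcal T_q$, the variable $Z_l$ is $e^{i\theta_l}$ times a quantity that does not depend on $(\theta_{l'})_{l'\in\mathcal T_q}$. We integrate these angles, using
$$\mathbb E\,e^{w\cos\theta}\le e^{w^2/4}. \tag{8}$$
The last expectation is then at most
$$\mathbb E\prod_{l\in\mathcal T_q}e^{16\epsilon^2|Z_l|^2}\le\mathbb E\prod_{l\in\mathcal T_q}\big(1+32\epsilon^2|Z_l|^2\big).$$
Expand the product and condition on everything except $u_q$. This gives $\chi^2\le\sum_{k\ge1}(32\epsilon^2)^k\Sigma_k\le64A\epsilon^2$. ∎

We bound $\Sigma_k$ with Plancherel's identity. For every real function $z$,
$$\int_{\mathbb R}\Big|\int_{I_l}e^{i(\omega v+z(v))}dv\Big|^2d\omega=2\pi. \tag{9}$$
We also use the following consequence of Hölder's inequality on Fourier coefficients. If the derivatives in $t$ of a periodic function satisfy $\|g^{(r)}\|_\infty\le C_r wQ^r$ for all integers $r\ge0$, then $g\in\mathcal X(s,C_swQ^s)$. In particular, the last sum in (7) belongs to $\mathcal X(s,C_sN^s)$.

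**• The case $s\ne2$**

Let $\eta_1(v)=v\eta_0(v)$, $w=1\vee N^{1-s/2}$ and $w_j=w2^{js/2}$. With independent variables $\xi_{j,m}$ uniform on $[-1,1]$, set
$$u(v)=\sum_{j=0}^J\ \sum_{0\le m<2^{J+1-j}}w_j2^j\,\xi_{j,m}\,\eta_1(2^{-j}v-m).$$
This function is supported in $]-N/4,3N/4[$, and we extend it periodically. Since $s\ne2$, we have $\sum_{j\le J}2^{j(1-s/2)}\le C_sw$. The terms of level $j$ contribute at most $C_sw_j2^j(N2^{-j})^s$ to the Sobolev radius. Hence $x$ always lies in the Sobolev ball of radius
$$C_sN^sw^2=C_sN^{s\vee2}.$$

Fix $l_1<\dots<l_k$ in $\mathcal T$ with $k\ge2$. Let $j\in\{0,\dots,J-1\}$ satisfy $2^{j+1}\le l_k-l_{k-1}<2^{j+2}$, and let $m$ satisfy $I_{l_k}\subset[m2^j,(m+1)2^j]$. The term of index $(j,m)$ vanishes on $I_{l_1},\dots,I_{l_{k-1}}$. On $I_{l_k}$ it is affine, with slope $w_j\xi_{j,m}$. By (9), integrating $\xi_{j,m}$ alone bounds the last factor of the product by $\pi/w_j$.

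We repeat this for $l_{k-1},\dots,l_2$, and use the level $J$ for $l_1$. Summing over the indices gives $\Sigma_k\le AB^{k-1}$ with
$$A=\pi2^J/w_J,\qquad B=1\vee\sum_{j<J}\pi2^{j+1}/w_j\le C_s.$$
Here $A\le\pi$, and $A\to0$ as $N\to\infty$ if $s>2$.

Choose the largest $N=2^{J+2}$ for which the above radius is at most $R$. Then $N$ is of order $\psi_s(R)$. If $s<2$, Lemma 1 gives $\frac12\sqrt{\chi^2}<1-\alpha-\delta$ whenever $\epsilon$ is below a constant depending on $(s,\alpha,\delta)$. If $s>2$, it gives $\chi^2\to0$ whenever $\epsilon$ is below a constant depending on $s$ only. Since $E=\epsilon N$, the theorem follows for $s\ne2$.

**• The case $s=2$**

Let $M=2^J$ and $L=J+1$. For $0\le j\le J$, split $\{0,\dots,M-1\}$ into consecutive *blocks* of length $2^j$. Attach independent standard Gaussian variables $\zeta_P$ to the blocks $P$ of all levels. With $U$ uniform on $[-M,M]$ and independent of these, define
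$$\Gamma_m=\frac1{\sqrt L}\sum_{P\ni m}\zeta_P,\qquad G_m=U+\sum_{m'<m}\Gamma_{m'},\qquad0\le m<M.$$
Thus $\Gamma$ is a branching random walk normalized to unit variance. It plays the role of the acceleration, and $G$ that of the frequency. The key estimate is the following.

**Lemma 2.** *Let $p_{m_1,\dots,m_k}$ be the density of $(G_{m_1},\dots,G_{m_k})$. For all $k\ge1$,*
$$\sum_{0\le m_1<\dots<m_k<M}\|p_{m_1,\dots,m_k}\|_\infty\le\tfrac12(CL)^{k-1}.$$

We first complete the proof of the theorem. Let $u'$ be the continuous function with period $N=4M$ that is equal to $G_m$ on $I_{2m}$ for $0\le m<M$, affine between consecutive such cells, and affine on $[2M-1,3M]$ and on $[3M,4M]$. Its value at $3M$ is chosen so that its mean is zero. This value is at most $4\max_m|G_m|$ in modulus. Let $u$ be the primitive of $u'$ that vanishes at 0; it is periodic.

The function $u$ is affine with slope $G_m$ on $I_{2m}$. For fixed $z$, the quantity $|\int_{I_{2m}}e^{i(u+z)}|^2$ is therefore a function of $G_m$ alone, whose integral is $2\pi$ by (9). Lemma 2 gives $\Sigma_k\le\pi(CL)^{k-1}$. By Lemma 1, there is an absolute constant $c_0>0$ such that
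$$\chi^2\le C/L\qquad\text{whenever }\epsilon^2\le c_0/L. \tag{10}$$

It remains to check the smoothness. The covariance of $\Gamma_m$ and $\Gamma_{m'}$ is $r/L$, where $r$ is the number of blocks containing both indices. The proportion of pairs with at least $r$ common blocks is $2^{1-r}$. Hence $M^{-1}\sum_m\Gamma_m^2$ has mean 1 and variance at most $C/L^2$, so $\sum_m\Gamma_m^2\le2M$ with probability tending to 1. On this event, $\max_m|G_m|\le3M$ and $\int_0^N(u'')^2dv\le CN$. Returning to the variable $t$, we obtain $x\in\mathcal X(2,CN^2)$ with probability tending to 1.

Choose the largest $N=2^{J+2}$ with $CN^2\le R$. By (10), every level $\alpha$ test has power at most $\alpha+o(1)$ against some signal of the class whose energy is a fixed multiple of $N/\sqrt L$. This is of order $\psi_2(R)$, which proves Theorem 1. ∎

*Proof of Lemma 2:* For $1\le r<k$, define the *gap* $\Delta_r=\{m_r,\dots,m_{r+1}-1\}$, its length $d_r$, and the increment $S_r=\sum_{m\in\Delta_r}\Gamma_m$. Given the $\zeta_P$, the density of $G_{m_1}$ is at most $1/(2M)$. So $\|p_{m_1,\dots,m_k}\|_\infty$ is at most $1/(2M)$ times the supremum of the density of $(S_1,\dots,S_{k-1})$.

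Order the gaps by length, breaking ties by index. The words "larger" and "smaller" refer to this order. Let $\sigma_r^2$ be the conditional variance of $S_r$ given the increments over all larger gaps. The covariance matrix of $(S_r)$ has determinant $\prod_r\sigma_r^2$, so
$$\|p_{m_1,\dots,m_k}\|_\infty\le\frac1{2M}\prod_{r<k}\sigma_r^{-1}. \tag{11}$$

Let $\Delta_-$ and $\Delta_+$ be the nearest gaps larger than $\Delta_r$ on its left and on its right, when they exist. The smaller of those that exist is called the *parent* of $\Delta_r$, and $D_r$ denotes its length. For the largest gap, put $D_r=M$. We claim that
$$\sigma_r\ge\frac{d_r}{32\sqrt L}\sqrt{1+\log_2(D_r/d_r)}. \tag{12}$$

Suppose that a function $g=\sum_Pc_P\mathbb 1_P$ has sum $d_r$ over $\Delta_r$ and sum zero over each larger gap. Then $\sum_Pc_P\zeta_P$ is independent of the increments over the larger gaps, and its covariance with $S_r$ is $d_r/\sqrt L$. By the Cauchy–Schwarz inequality,
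$$\sigma_r\ge\frac{d_r}{\sqrt L\,|c|},\qquad\text{where }|c|^2=\sum_Pc_P^2.$$
We construct such a $g$, using the fact that an integer interval of length $d$ contains a block of length at least $d/4$. Let $h$ be the number of integers $j$ with $d_r\le2^j\le D_r$. Then $1+\log_2(D_r/d_r)\le h+2$.

If $h=0$, take $g=(d_r/|P|)\mathbb 1_P$ for a block $P\subset\Delta_r$ with $|P|\ge d_r/4$. Then $|c|\le4$, and (12) holds.

If $h\ge1$, for each of these $j$ let $O_j$ be the union of the one or two blocks of length $2^j$ that meet $\Delta_r$. The function $g_0=h^{-1}\sum_j\mathbb 1_{O_j}$ equals 1 on $\Delta_r$, and its coefficient vector has norm at most $\sqrt{2/h}$. Each $O_j$ extends by fewer than $2^j\le D_r$ points on either side of $\Delta_r$. Hence the only larger gaps met by the support of $g_0$ are $\Delta_-$ and $\Delta_+$, and the sum of $g_0$ over each of them is at most $2D_r/h$.

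Each of these gaps contains a block of length at least $D_r/4$. We cancel the sum of $g_0$ over the gap by subtracting a multiple of the indicator of this block, with a coefficient at most $8/h$. The resulting function $g$ satisfies
$$|c|\le\sqrt{2/h}+16/h\le18/\sqrt h.$$
Since $h+2\le3h$ and $18\sqrt3\le32$, this proves (12).

We now sum (11) over $m_1$, which takes at most $M$ values, and over $d_1,\dots,d_{k-1}$. The parent relation is that of the Cartesian tree of the gaps (Vuillemin, 1980). Its root is the largest gap, and its two subtrees are built in the same way from the gaps on each side. There are at most $4^{k-1}$ binary trees with $k-1$ vertices, and each one determines the parent relation.

Fix the tree and sum over the $d_r$ from the leaves to the root, keeping only the constraints $d_r\le D_r\le M$. Grouping the values of $d$ dyadically, we have for every $1\le D'\le M$,
$$\sum_{d\le D'}\frac1{d\sqrt{1+\log_2(D'/d)}}\le2\sum_{j=0}^J\frac1{\sqrt{1+j}}\le4\sqrt L.$$
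By (12), each vertex contributes a factor at most $128L$. The total is at most $\frac12(512L)^{k-1}$. ∎

### 5.2 Proof of Proposition 1

The following lemma is also used for Theorem 2.

**Lemma 3.** *Let $\varphi$ be real and absolutely continuous on $[0,1]$. Let $\nu\in\mathbb Z$ and $w\ge2$ satisfy $\|\varphi'-2\pi\nu\|\le w$. Then*
$$\sum_{|y-\nu|\le w}|\langle e^{i\varphi},e_y\rangle|^2\ge1/2.$$

*Proof:* We may assume that $\nu=0$. For $y\ne0$, integration by parts gives $|\langle e^{i\varphi},e_y\rangle|\le(2+\gamma_y)/(2\pi|y|)$, where $\gamma_y=|\langle\varphi'e^{i\varphi},e_y\rangle|$ and $\sum_y\gamma_y^2\le w^2$. Therefore
$$\sum_{|y|>w}|\langle e^{i\varphi},e_y\rangle|^2\le\frac2{\pi^2}\sum_{|y|>2}\frac1{y^2}+\frac1{2\pi^2}<\frac12,$$
and Parseval's identity concludes. ∎

(i) If $\|g\|=1$ and $\mu=|\langle f,g\rangle|^2$, then $|Y(g)|^2-1$ has mean $\mu$ and variance $1+2\mu$. If the energy statistic has mean $m$, its variance is thus at most $2R+1+2m$. Under $(H_0)$ we have $m=0$. Under the alternative, $m\ge E/4$ by (4) and Lemma 3. Chebyshev's inequality gives both the level and the power.

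(ii) The level follows from $\mathbb P(|W(g)|^2>w)=e^{-w}$ for $\|g\|=1$. The ellipsoid has dimension $2N$ and contains the ball of radius $1/8$. A comparison of volumes gives
$$|\mathcal N(N,S)|\le3^{2N}\prod_{p=1}^N(N/p)^{2S}\le e^{(2S+3)N}. \tag{13}$$
Let $x\in\mathcal X(s,R)$. Since $RN^{-s}\le1/8$ and $S\ge s$, the partial Fourier sum of order $N$ of $x-\hat x_0$ lies in the ellipsoid, and the remainder has norm at most $1/8$. So some $z\in\mathcal N(N,S)$ satisfies $\|x-\hat x_0-z\|\le1/4$. As $\lceil F\rceil/F\le2$, it follows that
$$\|x(F\cdot)-\hat x_0-z(F\cdot)\|\le\sqrt2/4. \tag{14}$$

If a real function $\Delta$ satisfies $\|\Delta\|\le1/2$, then $\int_0^1\cos\Delta\ge7/8$. Some template $g$ therefore has $|\langle f,g\rangle|\ge\frac78\sqrt E$. With probability $1-\delta$ we have $|W(g)|^2\le\log(1/\delta)$. On this event the test rejects as soon as
$$|\langle f,g\rangle|^2>2\log\big(|\mathcal N(N,S)|/(\alpha\delta)\big),$$
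which holds by (13) and the assumption on $E$. ∎

### 5.3 Proof of Theorem 2

Let $\epsilon=E/N$ and $\mu_a=|\langle f,e_{l,y}\rangle|^2$ for $a=(l,y)$. The $X_a$ are independent, with means $\mu_a$ and variances $1+2\mu_a$. Since $f$ has constant modulus, $\sum_y\mu_{(l,y)}\le\epsilon$ for every $l$. Moreover, $\sum_{y\in\mathbb Z}(d+|y|)^{-2}\le3/d$. Hence, for every $a$,
$$\sum_{a'}K(a,a')^2\le3H,\qquad\sum_{a'}K(a,a')\mu_{a'}\le\epsilon H, \tag{15}$$
and the same bounds hold for the transposed kernel.

**• The level**

The time indices increase strictly along a chain, so the terms of $T$ are centred and orthogonal under $(H_0)$. There are at most $5N^2$ choices of $a_0$. By (15), $\operatorname{Var}_0T\le5N^2(3H)^k$, and Chebyshev's inequality gives the level.

**• The mean under the alternative**

Let $V_l=N^{-1}\int_{l/N}^{(l+1)/N}|\varphi''|$, so that $\sum_lV_l\le N$. Let $\nu_l$ be an integer nearest to $\varphi'(l/N)/(2\pi N)$, and put
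$$\mathcal W_l=\{y\in\mathbb Z,\ |y-\nu_l|\le V_l+\pi\}\subset[-2N,2N].$$
Lemma 3, applied to $v\mapsto\varphi((l+v)/N)$, gives $\sum_{y\in\mathcal W_l}\mu_{(l,y)}\ge\epsilon/2$. For $y\in\mathcal W_l$ and $y'\in\mathcal W_{l+d}$, we have $|y-y'|\le8+2\sum_{m=l}^{l+d}V_m$. So for $1\le d\le D$,
$$K\big((l,y),(l+d,y')\big)\ge\frac1{d\,\Lambda(l,d)},\qquad\text{where }\Lambda(l,d)=9+\frac2d\sum_{m=l}^{l+d}V_m.$$

Take $N$ large enough that $kD\le N/2$. Draw independently $l_0$ uniform on $\{0,\dots,N/2-1\}$ and $d_1,\dots,d_k$ with probabilities $1/(dH)$ on $\{1,\dots,D\}$. Put $l_r=l_{r-1}+d_r$. All the terms of $\mathbb E_fT$ are nonnegative, so we may keep only the chains that start in the first half of the interval and stay in the windows $\mathcal W_l$. This gives
$$\mathbb E_fT\ge\frac N2\Big(\frac\epsilon2\Big)^{k+1}H^k\;\mathbb E\prod_{r=1}^k\Lambda(l_{r-1},d_r)^{-1}.$$
Given $d_1,\dots,d_k$, the index $l_{r-1}$ is uniform on $N/2$ consecutive integers. The conditional mean of $\Lambda(l_{r-1},d_r)$ is therefore at most $9+4(d_r+1)/d_r\le17$. By Jensen's inequality, the last expectation is at least $\exp(-\sum_r\mathbb E\log\Lambda(l_{r-1},d_r))\ge17^{-k}$. Hence
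$$\mathbb E_fT\ge T_*=\frac{N\epsilon}4\Big(\frac{\epsilon H}{34}\Big)^k. \tag{16}$$

**• The variance under the alternative**

Put $w=1+2\epsilon$, $q=\epsilon^2H/w$ and $q_b=3\cdot34^2e^{20(b+1)}$, and take $C(b)=\sqrt{6q_b}$. Since $H\ge\frac12\log N$, the assumption on $E$ gives $\epsilon^2\ge3q_b/H$. The quantity $q$ increases with $\epsilon$, and $3q_b/H\le1$ for large $N$. It follows that $q\ge q_b$.

Write $X_a=\mu_a+Z_a$, where the $Z_a$ are independent and centred, with variances at most $w$. For $\mathcal A\subset\{0,\dots,k\}$, let $T_{\mathcal A}$ be obtained from $T$ by replacing $X_{a_r}$ with $Z_{a_r}$ if $r\in\mathcal A$, and with $\mu_{a_r}$ otherwise. Then $T-\mathbb E_fT=\sum_{\mathcal A\ne\emptyset}T_{\mathcal A}$. In the rest of this proof, $\|\cdot\|_2$ is the norm of $\mathbb L_2(\mathbb P_f)$.

If $\mathcal A=\{0,\dots,k\}$, orthogonality gives $\|T_{\mathcal A}\|_2^2\le5N^2w^{k+1}(3H)^k$. The square root of this bound equals $\kappa T_*$, where
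$$\kappa=4\sqrt{5H/q}\,\big(34\sqrt{3/q}\big)^k\le\sqrt H\,N^{-(b+1)/2}. \tag{17}$$
Since $w\ge1$, the threshold in (5) is at most $\alpha^{-1/2}\kappa T_*\le\sqrt{H/N}\,T_*$.

Now let $\mathcal A$ be a nonempty proper subset, and fix $r\notin\mathcal A$. Sorting the chains by the value $a$ of $a_r$, we write
$$T_{\mathcal A}=\sum_a\mu_aT^-(a)T^+(a).$$
Here $T^-(a)$ is the sum over the part of the chain before $a$, and $T^+(a)$ is the sum over the part after $a$. These two factors are independent. We claim that $\|T^+(a)\|_2\le(\epsilon H)^{k-r}$.

This is proved by induction on the number of remaining positions. If there is none, $T^+(a)=1$. Otherwise $T^+(a)$ has one of the two forms
$$\sum_{a'}K(a,a')\mu_{a'}\tilde T(a')\qquad\text{or}\qquad\sum_{a'}K(a,a')Z_{a'}\tilde T(a'),$$
where $\tilde T(a')$ has one position fewer and involves only times strictly later than that of $a'$. In the first case, the triangle inequality and (15) give the bound $\epsilon H\max_{a'}\|\tilde T(a')\|_2$. In the second case the summands are orthogonal: if $a'\ne a''$ and $a'$ is not later than $a''$, then $Z_{a'}$ is independent of $(\tilde T(a'),Z_{a''},\tilde T(a''))$. By (15), the bound is then $\sqrt{3wH}\max_{a'}\|\tilde T(a')\|_2$. As $q\ge3$, we have $\sqrt{3wH}\le\epsilon H$, which proves the claim.

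In the same way, $\|T^-(a)\|_2\le(\epsilon H)^r$. The product $T^-(a)T^+(a)$ thus has norm at most $(\epsilon H)^k$. It is centred because $\mathcal A\ne\emptyset$, and it involves only times within $kD$ of that of $a$. Two such products are therefore orthogonal when their times differ by more than $2kD$. Consequently,
$$\|T_{\mathcal A}\|_2^2\le5kDN\epsilon^2(\epsilon H)^{2k}.$$

Summing over $\mathcal A$ and using (16) and (17), we obtain
$$\frac{\sqrt{\operatorname{Var}_fT}}{T_*}\le\kappa+8\sqrt{5k}\;68^kN^{-1/4}.$$
Since $(\log68)/20<1/4$, the right-hand side tends to zero uniformly over the alternatives considered. The threshold is at most $T_*/2$ for large $N$, so Chebyshev's inequality concludes the proof. ∎

### 5.4 Proof of Theorem 3

Let $f$ be given by (2), with $x\in\mathcal X(s,R)$ and $1/2\le F\le R^b$. As $s\ge2$, we have $\|x'\|_\infty\le R$.

Let $N$ be the smallest power of 2 above $(8R)^{1/s}$ and let $S=\lceil sb\rceil$. Then $N^S\ge8R\vee F$, so some $F'\in\mathcal F(N^S)$ satisfies $\|x(F\cdot)-x(F'\cdot)\|_\infty\le1/8$. By (14) applied at $F'$, some $z\in\mathcal N(N,S)$ satisfies
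$$\|x(F\cdot)-\hat x_0-z(F'\cdot)\|\le1/8+\sqrt2/4<1/2.$$
The proof of Proposition 1(ii) shows that the template test with parameters $(N,S,F')$ has power at least $1-\delta$ if
$$E\ge3(2S+3)N+3\log\big(2^SN^{2S+1}/(\alpha\delta)\big).$$
For large $R$, this holds whenever $E\ge C_1(s,b)R^{1/s}$. The theorem follows for $s>2$.

For $s=2$, it remains to treat the energies $E\le C_1(2,b)\sqrt R$. Let now $N$ be the smallest power of 2 above $\sqrt R$ and let $S=\lceil2b\rceil\vee4$. Some $F'\in\mathcal F(N^S)$ satisfies $|F-F'|\le R^{-2}$. With $f_1=\sqrt Ee^{ix(F'\cdot)}$, we get $\|f-f_1\|\le\sqrt E/R\to0$.

The Kullback divergence between $\mathbb P_f$ and $\mathbb P_{f_1}$ is $\|f-f_1\|^2$, so their total variation distance tends to zero. The chain test applied to $Y^{F'}$ is run at a level larger than $N^{-2S-2}$ when $R$ is large. By (4) and Theorem 2, it has power at least $1-\delta/2$ against $f_1$ as soon as $E\ge C(2,b)\psi_2(R)$. Its power against $f$ is then at least $1-\delta$ for large $R$. ∎

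### 5.5 Proof of Corollary 2

We use the step function comparison of Brown and Low (1996). Let $f$ be given by (2) with $E=na_1^2/(2\sigma^2)$, and let $f_n(t)=f(\lceil nt\rceil/n)$. In model (1) with signal $f_n$, the averages over the $n$ sampling intervals are, after rescaling, the observations (6). The rest of the process is independent noise, which can be simulated. The two experiments are thus equivalent. Moreover,
$$\|f-f_n\|\le\|f'\|/n\le\sqrt{2E}\,FR/n=o\big(\sqrt E\,R^{-1/4}\big).$$

For $E=O(\sqrt R)$, the total variation distance between $\mathbb P_f$ and $\mathbb P_{f_n}$ tends to zero. This covers the priors of Section 5.1 and the use of the chain test in Section 5.4. The power bounds for the energy test and the template test rely only on a lower bound for one projection of the signal, namely $\sqrt E/2$ and $\frac78\sqrt E$ respectively. Replacing $f$ by $f_n$ changes these by $o(\sqrt E)$, so both arguments still apply. ∎

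### 5.6 Proof of Proposition 2

The law of the periodogram is unchanged if the Fourier coefficients of $f$ are multiplied by independent uniform phases. For this prior, (8) gives $1+\chi^2\le\exp(\sum_p|\hat f_p|^4)$. The last sum does not depend on the integer $F$.

For $F=1$, the circular autocorrelation of $f$ at lag $v$ is $EJ_0(2\beta\sin\pi v)$, where $J_0$ is the Bessel function. Using Parseval's identity and the classical bound $J_0(w)^2\le1\wedge|w|^{-1}$, we get
$$\sum_p|\hat f_p|^4=E^2\int_0^1J_0(2\beta\sin\pi v)^2dv\le CE^2\,\frac{\log\beta}\beta.\qquad∎$$

### 5.7 Proof of Proposition 3

(i) Take $N=\lceil(8R)^{1/s}\rceil$ and $S=\lceil s\rceil$, and let $\hat g$ maximize $|Y(g)|$ over the templates. By (13), $\max_g|W(g)|^2\le2(2S+3)N$ with probability tending to 1. By Section 5.2,
$$|\langle f,\hat g\rangle|\ge\tfrac78\sqrt E-2\max_g|W(g)|,$$
and the claim follows.

(ii) Use the prior (7) with $u=0$ and $N$ of order $R^{1/s}$, chosen so that $x\in\mathcal X(s,R)$. Fix $g$ with $\|g\|=1$. Given the angles of odd index, the contribution of the even cells to $\langle e^{ix},g\rangle$ has the form $\sum_le^{i\theta_l}c_l$ with $\sum_l|c_l|^2\le1/N$. The same holds with the parities exchanged. Hoeffding's inequality, applied to the real and imaginary parts, gives
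$$\mathbb P\big(|\langle e^{ix},g\rangle|\ge\gamma\big)\le8e^{-\gamma^2N/32}.$$
This bounds the probability of success of $\hat g$ when $Y$ is pure noise independent of $x$. The Kullback divergence of the true joint law of $(x,Y)$ from this product law is $E$. By the data processing inequality, the true probability of success is at most $(E+\log2)/(\gamma^2N/32-\log8)$ for large $N$, and this tends to zero. ∎
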